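\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\tE}{\widetilde{\mathbb E}}
\newcommand{\T}{\mathsf T}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tvar}{\widetilde{var}}
\DeclareMathOperator{\tcov}{\widetilde{cov}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\supp}{supp}

\title{Over all bodies and reference measures, the least parameter of an entropic barrier is $(1+o(1))\sqrt n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
S.\ Chewi showed that the entropic barrier of a convex body in $\R^n$, the Cram\'er transform of its uniform measure, is $n$-self-concordant. We allow an arbitrary reference measure, without rescaling the barrier, and prove that the infimum of the parameter over all bodies and measures lies between $\sqrt n-\ln(1+\sqrt n)-\frac12$ and $\lfloor\sqrt n\rfloor$. On proper cones of dimension $n\ge2$ the parameter is at least $\sqrt n$, and equality characterizes the complex positive semidefinite cone with its rank-one measure. For bounded densities on convex bodies, the sharp lower bound is $(n+1)/2$.
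\end{abstract}

\section{Introduction}

Let $K\subseteq\R^n$ be a convex body or a proper cone (a closed convex cone with non-empty interior and no lines). A \emph{reference measure} on $K$ is a Borel measure $\mu$ whose support has closed convex hull $K$, and for which
\[
f(\theta):=\ln\int\exp\langle\theta,x\rangle\,\mu(\mathrm dx)
\]
is finite on some non-empty open set. The \emph{entropic barrier} of $\mu$ is the conjugate
\[
f^\star(x):=\sup_{\theta\in\R^n}\{\langle\theta,x\rangle-f(\theta)\}\,.
\]
Recall that a convex $\mathcal C^3$ function $F:\interior K\to\R$ is a \emph{$\nu$-self-concordant barrier} if it tends to $+\infty$ at $\partial K$ and, at every point and in every direction $h$,
\[
|\nabla^3F[h,h,h]|\le2\,(\nabla^2F[h,h])^{3/2}\,,\qquad\langle\nabla F,h\rangle^2\le\nu\,\nabla^2F[h,h]\,.
\]
The least such $\nu$ is the \emph{parameter} of $F$; it is $+\infty$ if there is none. S.\ Bubeck and R.\ Eldan~\cite{BE} introduced $f^\star$ for the uniform measure on a body and bounded its parameter by $(1+o(1))\,n$. S.\ Chewi removed the error term.

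\begin{thm}[{\cite{BE}, \cite[Theorem 2]{Che}}]\label{thm:chewi}
If $\mu$ is uniform on a convex body $K\subseteq\R^n$, then $f^\star$ is an $n$-self-concordant barrier.
\end{thm}

Entropic barriers are of special interest because they come with an exponential family on $K$. This is what connects them to bandit algorithms~\cite{BE} and to simulated annealing~\cite{AH}. Every reference measure generates such a family. By contrast, a small multiple of $f^\star$, which may well have a smaller parameter, need not be the entropic barrier of any measure.

On the simplex and the cube, no barrier has parameter below $n$~\cite[Proposition 2.3.6]{NN}. For later lower bounds on particular sets, see V.\ Pirau and R.\ Hildebrand~\cite{PH} and their references. Bounds of this kind hold for all barriers, so they cannot grow with $n$ for every $K$: the ball has a barrier with parameter $1$. As for changing the measure, M.\ Pafis~\cite[Theorem 3.2]{Paf} extended Theorem~\ref{thm:chewi} to $s$-concave measures, with parameter $1/s\ge n$. This leaves the question of how far below $n$ an entropic barrier can go. We answer it up to an additive logarithm.

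\begin{thm}\label{thm:main}
For every convex body $K\subseteq\R^n$ and every reference measure on $K$, the entropic barrier has parameter at least
\[
\sqrt n-\ln(1+\sqrt n)-\tfrac12\,.
\]
For every $n$, there are a convex body in $\R^n$ and a reference measure on it for which the parameter is at most $\lfloor\sqrt n\rfloor$.
\end{thm}

The lower bound has a short proof, and most of the work goes into the example. Let $\mathcal D_d$ be the set of complex positive semidefinite $d\times d$ matrices of trace one. It is a convex body of dimension $n=d^2-1$ in its affine hull.

\begin{thm}\label{thm:states}
Let $d\ge2$, and let $\mu$ be the law of $zz^*$, where $z$ is uniform on the unit sphere of $\CC^d$. Then $f^\star$ is a self-concordant barrier for $\mathcal D_d$ with parameter $d-1=\sqrt{n+1}-1$.
\end{thm}

Up to sign, this $f^\star$ is the barycentric quantum entropy. J.\ Leake and N.\ Vishnoi~\cite{LV} showed how to compute it in polynomial time, using a reduction to the simplex which we also use. The measure $\mu$ is singular, so the log-concavity argument of~\cite{BE} does not control the third derivative. Moreover, we need the exact constant $2$ there, since correcting a larger constant would cost a factor in the parameter.

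For cones we obtain an exact inequality, which also accounts for rescaling, and all of its equality cases. Recall from~\cite{FK} that a simple Euclidean Jordan algebra of rank $r\ge2$ has dimension $r+\frac a2\,r(r-1)$ for an integer $a\ge1$. The value $a=2$ occurs exactly for the complex Hermitian matrices. The cone of squares carries the \emph{rank-one Riesz measure}, which is supported on the elements of rank at most one and has Laplace transform $\det(-\theta)^{-a/2}$~\cite[Chapter VII]{FK}.

\begin{thm}\label{thm:cones}
Let $\mu$ be a reference measure on a proper cone $K\subseteq\R^n$, $n\ge2$, and let $\alpha>0$. If $f^\star/\alpha$ is an $r$-self-concordant barrier, then
\begin{equation}\label{eq:cones}
n\le r+\alpha\,r\,(r-1)\,.
\end{equation}
Equality holds if and only if, up to a linear isomorphism, $K$ is the cone of squares of a simple Euclidean Jordan algebra of rank $r$, $\alpha=a/2$, and $\mu$ is a multiple of the rank-one Riesz measure.

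In particular, $f^\star$ has parameter at least $\sqrt n$. Equality holds exactly when $n=d^2$ and, up to a linear isomorphism and a constant factor, $\mu$ is the image of Lebesgue measure on $\CC^d$ under $z\mapsto zz^*$.
\end{thm}

No homogeneity or symmetry of $\mu$ is assumed. The closest characterizations we know of are due to M.\ Casalis~\cite{Cas}, who obtained Wishart families from a homogeneous quadratic variance function, and R.\ Hildebrand~\cite{Hil}, who obtained Jordan algebras from potentials with parallel third derivative. Both start from an identity that holds at every point. We start from an equality between numbers, deduce Hildebrand's equation from it, and then follow his route to the Jordan identity.

Finally, a parameter of order $\sqrt n$ is out of reach for bounded densities.

\begin{thm}\label{thm:density}
If a reference measure on a convex body in $\R^n$ has a bounded density, then its entropic barrier has parameter at least $(n+1)/2$. Equality holds for the uniform measure on the Euclidean ball.
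\end{thm}

Thus, for the uniform measure, Theorem~\ref{thm:chewi} is within a factor of $2$ of the truth on every body. We do not know whether the lower bound in Theorem~\ref{thm:main} can be raised to $\sqrt{n+1}-1$.

Section~\ref{scn:lower} proves the lower bound of Theorem~\ref{thm:main} and the inequality~\eqref{eq:cones}. Section~\ref{scn:states} proves Theorem~\ref{thm:states} and completes Theorem~\ref{thm:main}. The equality case of Theorem~\ref{thm:cones} is treated in Section~\ref{scn:equality}, and Theorem~\ref{thm:density} in Section~\ref{scn:volume}.

\section{From the entropic barrier to a bound on the dimension}\label{scn:lower}

We use the probabilistic dictionary of~\cite{BE,Che}. For $\theta$ in the interior of $\{f<\infty\}$, the probability measure
\[
\mu_\theta(\mathrm dx):=\exp\bigl(\langle\theta,x\rangle-f(\theta)\bigr)\,\mu(\mathrm dx)
\]
has the derivatives of $f$ at $\theta$ as its cumulants. When $K$ is a body, $\nabla f$ is a diffeomorphism from $\R^n$ onto $\interior K$. Conjugation preserves self-concordance, including the blow-up at the boundary~\cite[Section 2.4]{NN}. So in this case $f^\star$ is a $\nu$-self-concordant barrier if and only if, for all $\theta,h\in\R^n$,
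\begin{equation}\label{eq:dictionary}
\E_{\mu_\theta}\bigl[\langle h,X-\E_{\mu_\theta}X\rangle^3\bigr]\le2\,\bigl(\var_{\mu_\theta}\langle h,X\rangle\bigr)^{3/2}\,,\qquad\var_{\mu_\theta}\langle\theta,X\rangle\le\nu\,.
\end{equation}

Now let $K$ be a body or a proper cone, and suppose that $F:=f^\star/\alpha$ is a $\nu$-self-concordant barrier. Since $K$ has no lines, $\langle u,v\rangle_m:=\nabla^2F(m)[u,v]$ is an inner product for each $m\in\interior K$. Writing $\omega(t):=t-\ln(1+t)$, we have the standard estimates~\cite[Theorems 4.1.7 and 4.2.4]{Nes}
\begin{align}
F(y)&\ge F(m)+\langle\nabla F(m),y-m\rangle+\omega(\|y-m\|_m)\,,&&y\in\interior K\,,\label{eq:growth}\\
\nu&\ge\langle\nabla F(m),y-m\rangle\,,&&y\in K\,.\label{eq:gap}
\end{align}
The points $\theta=\nabla f^\star(m)$ form an open set on which $f=f^{\star\star}$ is finite, and $\nabla f(\theta)=m$ there. In particular, $F$ is real analytic. A sample $X\sim\mu_\theta$ has mean $m$ and covariance $(\alpha\nabla^2F(m))^{-1}$, whence
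\begin{equation}\label{eq:trace}
\E\|X-m\|_m^2=n/\alpha\,.
\end{equation}

This identity forces $K$ to be large in the local norm, while a small parameter forces it to be small. For example, take a body, $\alpha=1$ and $\theta=0$. The classical rounding bound~\cite[Theorem 4.2.6]{Nes} then gives $\sqrt n\le\nu+2\sqrt\nu$ at once. For the uniform measure, \eqref{eq:trace} is combined with~\eqref{eq:growth} at $\theta=0$ in~\cite[Lemma 5.2]{Paf}. We obtain a smaller error term by choosing $m$ near the boundary.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $F=f^\star$ have parameter $\nu<\infty$, and translate so that $0\in\interior K$. For $\lambda\in(0,1)$, let $m$ maximize $F$ over the compact set $\lambda K\subseteq\interior K$. Put $\theta=\nabla F(m)$ and let $X\sim\mu_\theta$. Since $F(\lambda X)\le F(m)$, the estimate~\eqref{eq:growth} gives
\[
0\le\omega(\|\lambda X-m\|_m)\le S:=\langle\theta,m-\lambda X\rangle\,.
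\]
As $m/\lambda\in K$, \eqref{eq:gap} shows that $\E S=\lambda\,\langle\theta,m/\lambda-m\rangle\le\nu$. Also $\var S\le\nu$ by~\eqref{eq:dictionary}, and $\E\|\lambda X-m\|_m^2\ge\lambda^2n$ by~\eqref{eq:trace}.

The function $t\mapsto\omega(\sqrt t)^2$ has derivative $\omega(\sqrt t)/(1+\sqrt t)$, which is non-negative and increasing. Jensen's inequality therefore yields
\[
\omega(\lambda\sqrt n)^2\le\E[S^2]\le\nu^2+\nu\le(\nu+\tfrac12)^2\,.
\]
Let $\lambda\nearrow1$.
\end{proof}

\begin{proof}[Proof of the inequality in Theorem~\ref{thm:cones}]
Let $F=f^\star/\alpha$ and fix $m\in\interior K$. Define the vector $e$ by $\langle e,\cdot\rangle_m=-\langle\nabla F(m),\cdot\rangle$, so that $\|e\|_m^2\le r$.

Let $x\in K$. Applying~\eqref{eq:gap} along rays of direction $x$ shows that $\langle\nabla F,x\rangle\le0$ everywhere. Hence $F(m+tx)\le F(m)$ for $t>0$, and~\eqref{eq:growth} gives $\omega(t\,\|x\|_m)\le t\,\langle e,x\rangle_m$. Letting $t\to\infty$, we recover the well-known inequality
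\begin{equation}\label{eq:recession}
\|x\|_m\le\langle e,x\rangle_m\,,\qquad x\in K\,.
\end{equation}
In particular $r\ge1$. Put $\sigma:=\langle e,m\rangle_m\ge0$. Then $\sigma\le r$ by~\eqref{eq:gap} with $y=0$, and $\|m\|_m^2\ge\sigma^2/r$ by Cauchy--Schwarz.

Square~\eqref{eq:recession} and integrate against $\mu_\theta$, where $\theta=\alpha\nabla F(m)$. This gives $\|m\|_m^2+n/\alpha\le\sigma^2+\|e\|_m^2/\alpha$. Hence
\begin{equation}\label{eq:chain}
n\le\|e\|_m^2+\alpha\,(\sigma^2-\|m\|_m^2)\le r+\alpha\,\sigma^2\,\Bigl(1-\frac1r\Bigr)\le r+\alpha\,r\,(r-1)\,,
\end{equation}
as claimed.
\end{proof}

\section{Proof of self-concordance on the density matrices}\label{scn:states}

The tilts of the measure in Theorem~\ref{thm:states} are the complex Bingham laws, with density proportional to $\exp(z^*\Theta z)$ on the sphere. By unitary invariance, we may take $\Theta=\operatorname{diag}(\theta)$. Then the phases of $z_1,\dots,z_d$ are independent and uniform, and they are independent of
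\[
P:=(|z_1|^2,\dots,|z_d|^2)\,,
\]
which has density proportional to $\exp\langle\theta,P\rangle$ on the standard simplex. Theorem~\ref{thm:chewi}, applied to this simplex, gives
\begin{equation}\label{eq:simplex}
\var(z^*\Theta z)=\var\langle\theta,P\rangle\le d-1\,.
\end{equation}
What remains is to bound the third moment of forms $z^*Hz$, where $H$ need not commute with $\Theta$.

\subsection{Convexity of the reciprocal mean}

We need three facts about the tilted simplex. The first is in the spirit of the convexity inequalities for complete symmetric polynomials~\cite{Bas}; we prove it directly.

\begin{lem}\label{lem:convex}
The map $\theta\mapsto1/\E P_1$ is convex on $\R^d$.
\end{lem}

\begin{proof}
For $\eta\in\R^k$, let $Z_k(\cdot,\eta)$ be the convolution of the $k$ functions $s\mapsto\exp(\eta_js)\,\mathbf 1\{s>0\}$, and set $U_k:=\partial_s\ln Z_k$. Then
\begin{equation}\label{eq:Z}
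Z_k(s,\eta)=\frac{s^{k-1}}{(k-1)!}\,\exp g_k(s\eta)\,,
\end{equation}
where $g_k$ is the logarithmic Laplace transform of the uniform probability measure on the standard simplex in $\R^k$. Regard $Z_k$ as a function of $\eta\in\R^{k+1}$ by ignoring the last coordinate. From $\partial_sZ_{k+1}=Z_k+\eta_{k+1}Z_{k+1}$ we get
\[
y:=U_{k+1}-\eta_{k+1}=Z_k/Z_{k+1}>0\,.
\]
Moreover $\partial_{\theta_1}Z_d(s,\theta)=Z_{d+1}(s,(\theta,\theta_1))$, and therefore
\[
1/\E P_1=U_{d+1}\bigl(1,(\theta,\theta_1)\bigr)-\theta_1\,.
\]
It suffices to show that every $U_k$ is jointly convex in $(s,\eta)\in(0,\infty)\times\R^k$. This is clear for $U_1=\eta_1$. Assume it for $U_k$, and let $N:=\nabla^2U_{k+1}=\nabla^2y$, with derivatives taken in $(s,\eta)$. We fix $\eta$ and follow $N$ as $s$ increases.

First, $N\succeq0$ for small $s$. By~\eqref{eq:Z}, $U_{k+1}=u(s\eta)/s$, where $u(\xi):=k+\langle\xi,\nabla g_{k+1}(\xi)\rangle$. With $\xi=s\eta$ and $\dot\xi=\dot s\eta+s\dot\eta$, the second derivative of $U_{k+1}$ in the direction $(\dot s,\dot\eta)$ is
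\[
\frac1s\,\nabla^2u(\xi)[\dot\xi,\dot\xi]+\frac{2\dot s^2}{s^3}\,\bigl(u(\xi)-\langle\xi,\nabla u(\xi)\rangle\bigr)\,.
\]
The last bracket tends to $k>0$ as $\xi\to0$. The matrix $\nabla^2u(\xi)$ always annihilates the all-ones vector, and $\nabla^2u(0)=2\nabla^2g_{k+1}(0)$ is positive definite on its orthogonal complement. Hence both terms are non-negative when $s$ is small.

Next, write $\partial_sy=cy$, where $c:=U_k-U_{k+1}$. We have $c\le0$, since $Z_{k+1}$ is log-concave in $s$ as a convolution of log-concave functions. Let $e_s$ be the basis vector of the variable $s$. Differentiating $\partial_sy=cy$ once and twice,
\begin{align*}
Ne_s&=c\,\nabla y+y\,\nabla c\,,\\
\partial_sN&=cN+\nabla y\,\nabla c^\T+\nabla c\,\nabla y^\T+y\,(\nabla^2U_k-N)\,.
\end{align*}
Eliminating $\nabla c$, we obtain $\partial_sN=AN+NA^\T+B$, where
\[
A:=\frac{c-y}2\,I+\frac1y\,\nabla y\,e_s^\T\,,\qquad B:=y\,\nabla^2U_k-\frac{2c}y\,\nabla y\,\nabla y^\T\succeq0\,.
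\]
By variation of constants, such an equation preserves $N\succeq0$ as $s$ increases.
\end{proof}

From now on, write $z=(z_1,z')$, $p:=P_1$ and $\bar p:=\E p$. A tilde refers to the size-biased law, $\tE[\,\cdot\,]:=\E[p\,\cdot\,]/\bar p$. Call a Hermitian form \emph{block diagonal} if it equals $hp+z'^*H'z'$ for a real number $h$ and a Hermitian matrix $H'$.

\begin{lem}\label{lem:bias}
Every block diagonal form $G$ satisfies
\[
\tvar G\le\var G+\cov(G,p)^2/\bar p^2\,.
\]
\end{lem}

\begin{proof}
The function $\psi(\theta_1,\theta'):=1/\E p$ is convex by Lemma~\ref{lem:convex}, and it is symmetric in $\theta'=(\theta_2,\dots,\theta_d)$. We extend it to matrices as in~\cite{Dav}. For a Hermitian matrix $\Theta'$ with eigenvalues $\lambda(\Theta')$, the value of $1/\E p$ under the tilt $\theta_1\oplus\Theta'$ is
\[
\psi\bigl(\theta_1,\lambda(\Theta')\bigr)=\max_{U\text{ unitary}}\psi\bigl(\theta_1,\operatorname{diag}(U^*\Theta'U)\bigr)\,.
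\]
The equality holds because the diagonal of a Hermitian matrix is a convex combination of permutations of its eigenvalues. The right-hand side is convex in $(\theta_1,\Theta')$.

Consequently, $t\mapsto\E\exp(tG)/\E[p\exp(tG)]$ is convex. Its second derivative at $0$, multiplied by $\bar p$, equals $\var G-\tvar G+(\tE G-\E G)^2$.
\end{proof}

\begin{lem}\label{lem:moments}
Let $v\in\CC^{d-1}$ and $w:=|v^*z'|^2$. Then
\[
\var p\le\bar p^2\,,\qquad\tE p\le2\bar p\,,\qquad\tcov(p,w)\le0\,,\qquad\tvar w\le(\tE w)^2\,.
\]
\end{lem}

\begin{proof}
Under either law, $P$ is a vector of independent gamma variables with shapes $1$ or $2$, conditioned to have sum $1$. In particular its density is log-concave. A non-negative log-concave variable has second moment at most twice its squared mean~\cite{KPB}. This applies to each $P_j$ under either law, and gives the first two claims.

By Efron's theorem~\cite{Efr}, the conditional mean of one of several independent log-concave variables, given their sum, is non-decreasing in the sum. For $i\ne j$, it follows that $\tE[P_j\mid P_i=t]$ is non-increasing in $t$, so $\tcov(P_i,P_j)\le0$. Averaging over the phases, we find $\tcov(p,w)=\sum_{j\ge2}|v_j|^2\,\tcov(P_1,P_j)\le0$ and
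\[
\tE[w^2]=\sum_j|v_j|^4\,\tE[P_j^2]+2\sum_{i\ne j}|v_i|^2\,|v_j|^2\,\tE[P_iP_j]\le2\,(\tE w)^2\,,
\]
where the indices run over $2,\dots,d$.
\end{proof}

\subsection{Proof by first-order optimality}

Rather than estimate the third moment of every form, we examine a form for which it is largest. The stationarity condition for that form can be tested against a single row of the matrix.

\begin{proof}[Proof of Theorem~\ref{thm:states}]
Hermitian forms on the sphere make up a finite-dimensional space which contains the constants. Let $Q$ maximize $\E[Q^3]$ in this space subject to $\E Q=0$ and $\E[Q^2]=1$, and call the maximum $\Lambda$. Suppose for contradiction that $\Lambda>2$. By the Lagrange multiplier rule,
\begin{equation}\label{eq:lagrange}
\E[(Q^2-\Lambda Q-1)\,G]=0\qquad\text{for every Hermitian form }G\,.
\end{equation}

We first choose a coordinate. Note that $\sum_j\E[QP_j]=0$. If some $\E[QP_j]$ is positive, choose that $j$. Otherwise all of them vanish, so $Q$ is not a linear combination of the $P_j$, and we choose a $j$ whose row in the matrix of $Q$ has a non-zero off-diagonal entry. Relabel so that $j=1$, and write
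\[
Q=Q_0+Q_1\,,\qquad Q_1:=2\operatorname{Re}(\bar z_1\,v^*z')\,,
\]
with $Q_0$ block diagonal. Put $w:=|v^*z'|^2$. Averaging over the phase of $z_1$ sends $Q_1$ and $Q_1^3$ to $0$, and $Q_1^2$ to $2pw$. In particular $\E Q_0=0$. Set
\[
V:=\var Q_0\,,\qquad b:=\tE Q_0=\cov(Q_0,p)/\bar p=\cov(Q,p)/\bar p\,.
\]
By our choice of coordinate, $b\ge0$, and either $b>0$ or $v\ne0$. Also $b\le1$, by Cauchy--Schwarz and Lemma~\ref{lem:moments}.

Taking $G=1$, $G=Q_1$ and $G=p$ in~\eqref{eq:lagrange} gives, respectively,
\begin{align}
V+2\bar p\,\tE w&=1\,,\label{eq:one}\\
\tcov(Q_0,w)&=(\Lambda/2-b)\,\tE w\,,\label{eq:two}\\
\tvar Q_0+b^2+2\,\tE[pw]&=\Lambda b+1\,.\label{eq:three}
\end{align}
Lemma~\ref{lem:bias} gives $\tvar Q_0\le V+b^2$. Lemma~\ref{lem:moments} and~\eqref{eq:one} give $\tE[pw]\le2\bar p\,\tE w=1-V$. Substituting both into~\eqref{eq:three},
\begin{equation}\label{eq:upperV}
V\le1+2b^2-\Lambda b\,.
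\end{equation}
If $v=0$, then $V=1$ and $b>0$, so~\eqref{eq:upperV} yields $\Lambda\le2b\le2$. Hence $v\ne0$, and so $\tE w>0$.

Now consider the block diagonal form
\[
G:=Q_0-\frac{b\bar p}{\var p}\,p\,,
\]
which is uncorrelated with $p$. By Lemmas~\ref{lem:bias} and~\ref{lem:moments},
\[
\tvar G\le\var G=V-\frac{b^2\bar p^2}{\var p}\le V-b^2\,.
\]
Since $b\ge0$ and $\tcov(p,w)\le0$, \eqref{eq:two} implies $\tcov(G,w)\ge(\Lambda/2-b)\,\tE w>0$. Apply Cauchy--Schwarz, the bound $\tvar w\le(\tE w)^2$, and~\eqref{eq:upperV}:
\[
(\Lambda/2-b)^2\le\tvar G\le V-b^2\le1+b^2-\Lambda b\,.
\]
This says that $\Lambda^2\le4$, a contradiction.

Together with~\eqref{eq:simplex}, this verifies~\eqref{eq:dictionary} with $\nu=d-1$. The parameter cannot be smaller, because the diagonal matrices cut out a $(d-1)$-dimensional simplex through the interior of $\mathcal D_d$~\cite[Proposition 2.3.6]{NN}.
\end{proof}

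\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Take $d:=\lfloor\sqrt n\rfloor+1$, so that $d^2-1\ge n$. Push the measure of Theorem~\ref{thm:states} forward under an affine surjection from the affine hull of $\mathcal D_d$ onto $\R^n$. The result is a reference measure on the image of $\mathcal D_d$. Each of its tilts is the image of a tilt of the original measure, so it inherits~\eqref{eq:dictionary} with $\nu=d-1$.
\end{proof}

\section{Proof of the equality case for cones}\label{scn:equality}

For the rank-one Riesz measure and $\alpha=a/2$, the function $f^\star/\alpha$ equals $-\ln\det$ up to an additive constant. This is the standard $r$-self-concordant barrier of the cone, and equality in~\eqref{eq:cones} is the dimension formula. We now prove the converse.

\subsection{Vanishing of a fourth-order tensor}

Assume equality in~\eqref{eq:cones}, and let $F=f^\star/\alpha$. Since $n\ge2$, we have $r>1$. Every step of~\eqref{eq:chain} is then an equality at every $m$. Thus $\sigma=\|e\|_m^2=\|m\|_m^2=r$, which gives $e=m$. Moreover, \eqref{eq:recession} is an equality $\mu$-almost everywhere, hence on all of $\supp\mu$. So for all $m\in\interior K$ and $x\in\supp\mu$,
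\begin{equation}\label{eq:rankone}
\nabla F(m)[m]=-r\,,\qquad\nabla^2F(m)[x,x]=\bigl(\nabla F(m)[x]\bigr)^2\,.
\end{equation}

For the rest of this section, inner products, norms and traces refer to $\langle\cdot,\cdot\rangle_m$, and indices refer to an orthonormal basis $(u_i)$ for it. Put $T:=-\frac12\nabla^3F(m)$, and define a commutative product on $\R^n$ by
\[
\langle uv,w\rangle:=T[u,v,w]\,.
\]
Multiplication by $u$ is a symmetric operator $L_u$. Define also the symmetric tensors
\begin{align*}
C[t,u,v,w]&:=\langle tu,vw\rangle+\langle tv,uw\rangle+\langle tw,uv\rangle\,,\\
R&:=\nabla^4F(m)-2C\,.
\end{align*}
The first identity in~\eqref{eq:rankone} gives $\nabla^{k+1}F(m)[m,\cdot]=-k\,\nabla^kF(m)$ for $k\ge1$. Consequently $L_e=I$ and $R[e,\cdot,\cdot,\cdot]=0$.

We will show that $R=0$, which is the equation studied in~\cite{Hil}. The geometry of $K$ first gives $R$ a sign along the support of $\mu$.

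\begin{lem}\label{lem:sign}
Let $x\in\supp\mu\setminus\{0\}$ and $\tau:=\langle e,x\rangle=\|x\|$. Then $x^2=\tau x$, and $0\preceq L_x\preceq\frac\tau2I$ on $x^\perp$. Furthermore,
\begin{equation}\label{eq:Rxx}
R[x,x,\cdot,\cdot]=2\,x\otimes x+2\tau L_x-4L_x^2\succeq0\,.
\end{equation}
\end{lem}

\begin{proof}
Differentiating the second identity in~\eqref{eq:rankone} once in $m$ gives $x^2=\tau x$. Differentiating it twice gives
\[
\nabla^4F[x,x,u,u]=2\,\langle x,u\rangle^2+4\tau\,\langle xu,u\rangle\,.
\]
Since $C[x,x,u,u]=\tau\,\langle xu,u\rangle+2\,\|xu\|^2$, the equality in~\eqref{eq:Rxx} follows. The operator there annihilates $x$, so its positivity will follow from the bounds on $L_x$.

For the upper bound, let $c:=x/\tau$, an idempotent of norm one, and let $u\perp c$. By self-concordance,
\[
1+3t^2\,\langle cu,u\rangle+O(t^3)=T[c+tu,c+tu,c+tu]\le(1+t^2\,\|u\|^2)^{3/2}\,.
\]
Letting $t\to0$ gives $\langle cu,u\rangle\le\|u\|^2/2$.

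For the lower bound, let $g(t):=F(m-tx)$. By~\eqref{eq:rankone}, $g''=(g')^2$, so $g(t)=g(0)-\ln(1-\tau t)$ as long as $m-tx\in\interior K$. As $F$ is finite inside $K$ and blows up at $\partial K$,
\[
1/\tau=\sup\{t:m-tx\in K\}\,.
\]
This is a positive concave function of $m$. Hence $\tau=-\nabla F(m)[x]$ is convex in $m$, which means that $L_x\succeq0$.
\end{proof}

\begin{lem}\label{lem:parallel}
$R=0$ at every point of $\interior K$.
\end{lem}

\begin{proof}
Let $X\sim\mu_\theta$ have mean $m=e$. Put $Y:=X-e$, $\eta:=\langle e,Y\rangle$ and $\tau:=\langle e,X\rangle=r+\eta$. Differentiating the relation $\nabla^2f(\theta)=(\alpha\nabla^2F(\nabla f(\theta)))^{-1}$ shows that the cumulants of $Y$ of orders two, three and four are
\begin{equation}\label{eq:cumulants}
\frac I\alpha\,,\qquad\frac{2T}{\alpha^2}\,,\qquad\frac{4C-\nabla^4F}{\alpha^3}=\frac{2C-R}{\alpha^3}\,.
\end{equation}
By Lemma~\ref{lem:sign}, almost surely,
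\begin{equation}\label{eq:idempotent}
0=X^2-\tau X=(1-r)\,e+(2-r)\,Y-\eta\,e+Y^2-\eta\,Y\,.
\end{equation}
The expectation of~\eqref{eq:idempotent} gives $\sum_iu_i^2=(1+\alpha(r-1))\,e=(n/r)\,e$. Thus $\tr L_X=(n/r)\,\tau$. Next, pair~\eqref{eq:idempotent} with $Y$ and take expectations. With $\|T\|^2:=\sum_{ijk}T_{ijk}^2$, the result is
\[
\frac{(2-r)\,n-r}\alpha+\frac{2\,\|T\|^2-2n}{\alpha^2}=0\,,\qquad\text{so}\qquad\|T\|^2=n+\frac\alpha2\,\bigl(r+(r-2)\,n\bigr)\,.
\]
We also have $\E[\tau^2]=r^2+r/\alpha$ and $\E\tr(L_X^2)=n+\|T\|^2/\alpha$. Substituting into~\eqref{eq:Rxx},
\begin{align*}
\alpha\,\E\tr R[X,X,\cdot,\cdot]&=2\,(r+n)\,(\alpha r+1)-4\alpha n-4\,\|T\|^2\\
&=2\,\bigl(r+\alpha\,r\,(r-1)-n\bigr)=0\,.
\end{align*}
The operator under the trace is positive semidefinite, so it vanishes almost surely. Since $R[e,\cdot,\cdot,\cdot]=0$, this means that $R[Y,Y,\cdot,\cdot]=0$ almost surely.

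Integrate this identity against $1$ and against a coordinate $Y_q$. By~\eqref{eq:cumulants},
\[
\sum_iR_{iikl}=0\,,\qquad\sum_{i,j}R_{ijkl}\,T_{ijq}=0\,.
\]
The second relation implies $\langle R,C\rangle=3\sum R_{ijkl}T_{ijq}T_{klq}=0$. Using~\eqref{eq:cumulants} once more,
\[
0=\E R[Y,Y,Y,Y]=\frac3{\alpha^2}\sum_{i,k}R_{iikk}+\frac{\langle R,2C-R\rangle}{\alpha^3}=-\frac{\|R\|^2}{\alpha^3}\,.\qedhere
\]
\end{proof}

\subsection{Identification of the cone and the measure}

The link between $R=0$ and Jordan algebras is due to Hildebrand~\cite{Hil}. We include the short computation.

\begin{proof}[Proof of the equality case in Theorem~\ref{thm:cones}]
By Lemma~\ref{lem:parallel}, $\nabla^4F[u,u,u,v]=6\,\langle u^2,uv\rangle$ at every point, where
\[
\langle u^2,uv\rangle=\tfrac14\,\nabla^3F[u,u,\cdot]^\T\,(\nabla^2F)^{-1}\,\nabla^3F[u,v,\cdot]\,.
\]
Differentiate in a direction $w$ and substitute $\nabla^4F=2C$ again. This gives
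\[
-\tfrac16\,\nabla^5F[u,u,u,v,w]=2\,\langle L_u^3w,v\rangle+\langle vw,uu^2\rangle+\langle L_{u^2}L_uw,v\rangle\,.
\]
All terms except the last are symmetric in $v$ and $w$, so the last one is too. Hence $L_u$ commutes with $L_{u^2}$, which is the Jordan identity. Fixing one base point $m=e$, we obtain a Euclidean Jordan algebra with unit $e$.

This algebra is simple. Otherwise it is the orthogonal sum of two non-zero ideals, with units $e_1$ and $e_2$. Let $x=x_1+x_2\in\supp\mu\setminus\{0\}$. From $x^2=\tau x$ we get $L_xx_i=\tau x_i$ for $i=1,2$. The eigenvalue $\tau$ of $L_x$ is simple by Lemma~\ref{lem:sign}, so $x_1=0$ or $x_2=0$. Thus $\langle e_1,X\rangle\,\langle e_2,X\rangle=0$ almost surely. But by~\eqref{eq:cumulants} its expectation is $\|e_1\|^2\,\|e_2\|^2>0$, a contradiction.

On a simple Euclidean Jordan algebra, every associative inner product is a multiple of the Jordan trace form~\cite[Section III.4]{FK}. The idempotent $x/\tau$ is primitive, since its multiplication operator has $1$ as a simple eigenvalue. It has norm one, so the multiple is $1$. The rank is therefore $\|e\|^2=r$.

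At $e$, the $k$-th derivative of $-\ln\det$ in the direction $u$ is $(-1)^k\,(k-1)!\,\langle e,u^k\rangle$. So $-\ln\det$ and $F$ have the same derivatives of orders one to three at $e$. Also, $-\ln\det$ satisfies the equation $R=0$ at $e$, and hence throughout the open cone of squares, by homogeneity of that cone. This equation determines all higher derivatives from the second and third. By analyticity, $F+\ln\det$ is constant on the intersection of the two open cones. Each function blows up at the boundary of its own cone, so the cones coincide.

The dimension formula now gives $\alpha=a/2$. Conjugating, $\exp f(\theta)$ is a multiple of $\det(-\theta)^{-a/2}$ on an open set, and this determines $\mu$.

For the last assertion, take $\alpha=1$. Then~\eqref{eq:cones} reads $n\le r^2$, and equality forces $a=2$. In that case the Riesz measure is identified by $\int_{\CC^d}\exp(z^*\Theta z)\,\mathrm dz=\pi^d\det(-\Theta)^{-1}$ for $\Theta\prec0$.
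\end{proof}

\section{A volume argument}\label{scn:volume}

For Theorem~\ref{thm:density}, we compute volumes in $K$ through the change of variables $\nabla f$, a device used by B.\ Klartag~\cite{Kla}. Below, $c,C>0$ are constants which depend only on $\mu$ and may change from line to line.

\begin{proof}[Proof of Theorem~\ref{thm:density}]
Normalize $\mu$ to be a probability measure, and suppose that the parameter $\nu$ is finite. For a unit vector $u$, put $\phi(t):=f(tu)$. By~\eqref{eq:dictionary}, $\phi''(t)\le\nu/t^2$. This has two consequences.

First, $\phi'(t)$ increases to $\max_K\langle u,\cdot\rangle$ as $t\to\infty$, so it lies within $\nu/t$ of this limit. Hence $\nabla f(tu)$ is within distance $\nu/t$ of $\partial K$.

Second, $\phi''\le(\operatorname{diam}K)^2$, so for $t\ge1$,
\[
\mathsf{KL}(\mu_{tu}\,\|\,\mu)=t\phi'(t)-\phi(t)=\int_0^ts\,\phi''(s)\,\mathrm ds\le C+\nu\ln t\,.
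\]
Because $\mu$ has a bounded density, the Lebesgue density $\rho$ of $\mu_{tu}$ satisfies $\int\rho\ln\rho\le C+\nu\ln t$. Among densities with a given covariance, the Gaussian minimizes this integral. It follows that $\det\nabla^2f(tu)\ge c\,t^{-2\nu}$.

Since $\nabla f$ is injective, the two facts combine to give, for $t\ge1$,
\[
c\,t^{n-2\nu}\le\int_{t\le\|\theta\|\le2t}\det\nabla^2f(\theta)\,\mathrm d\theta\le\operatorname{vol}\Bigl\{x\in K:\operatorname{dist}(x,\partial K)\le\frac\nu t\Bigr\}\le\frac Ct\,.
\]
Letting $t\to\infty$ proves that $\nu\ge k:=(n+1)/2$.

Now let $\mu$ be uniform on the unit ball. Under $\mu_{tu}$, the variable $S:=t\,(1-\langle u,X\rangle)$ has density proportional to
\[
\rho_t(s):=s^{k-1}\,\Bigl(1-\frac s{2t}\Bigr)^{k-1}\exp(-s)\,\mathbf 1\{0<s<2t\}\,.
\]
For $t<t'\le\infty$, the ratio $\rho_t/\rho_{t'}$ is non-increasing on $(0,2t')$. Therefore the mean $\sigma(t):=t\,(1-\phi'(t))$ of $S$ is non-decreasing in $t$, and it is at most $k$, the mean of the gamma law at $t'=\infty$. Thus
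\[
\var_{\mu_{tu}}\langle tu,X\rangle=t^2\phi''(t)=\sigma(t)-t\sigma'(t)\le k\,.
\]
The first condition in~\eqref{eq:dictionary} holds by Theorem~\ref{thm:chewi}, so the parameter is exactly $(n+1)/2$.
\end{proof}

\end{document}
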